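\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ESM}{\mathcal{L}_{ESM}}
\newcommand{\DSM}{\mathcal{L}_{DSM}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\osc}{osc}

\title{No Finite-Sample Loss Removes the Score Norm Bias:\\ The Least Bias in Optimizing Diffusion Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu showed that denoising score matching acquires a bias towards higher score norm when the condition or the data distribution is optimized. We extend this from one loss to every loss that uses $n$ samples per condition, and we determine the least possible bias. For every data distribution on $\R^d$, it equals the part of the denoising bias carried by pairs with $q(x_t|x)>n^2q(x_t)$, up to an error $O(d^{3/4}\log(2d))$ on a scale of $d$. When the data distribution is optimized within a ball, the least bias has a Gaussian cutoff at the point where $\log n$ reaches half the Gaussian channel capacity. Before the cutoff, plain denoising score matching is asymptotically optimal. After it, the bias never vanishes, and we find its decay rate up to a polynomial factor.
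\end{abstract}

\section{Introduction}
A diffusion model perturbs data $x\in\R^d$ to $x_t=x+\sigma_tz$, with $z\sim\mathcal N(0,I)$, and fits a network $s(x_t,t,c)$ to the score of $x_t$ given a condition $c$. We draw $t$ independently from any schedule with $\Lambda:=\E[\sigma_t^{-2}]<\infty$; a single noise level is allowed. The explicit and denoising score matching losses are
\begin{align}
\ESM&=\E[\tfrac12\|s(x_t,t,c)-\nabla_{x_t}\log q(x_t|c)\|^2],\\
\DSM&=\E[\tfrac12\|s(x_t,t,c)-\nabla_{x_t}\log q(x_t|x)\|^2].
\end{align}
Vincent \cite{vincent} proved that they differ by a constant when only the network is trained. Xu \cite{xu} pointed out that the difference varies once the input is trained too.

\begin{theorem}[\cite{vincent,xu}]\label{thm:xu}
Let $C_2=\E[\frac12\|\nabla_{x_t}\log q(x_t|c)\|^2]$ and $C_3=\Lambda d/2$. Then
\begin{equation}
\DSM=\ESM-C_2+C_3 .
\end{equation}
\end{theorem}

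Thus $\DSM$ rewards inputs with a large score norm $C_2$. Raju and Zhang \cite{raju} have since described the gap $C_3-C_2$, for general corruption kernels, through Fisher geometry and mutual information. These identities concern one loss, and leave open whether a better loss avoids the bias. Using several samples is a natural attempt. It underlies stable targets \cite{stf}, and Zhang et al.\ \cite{abc} reduce the related pointwise bias of a minibatch posterior mean from $O(1/n)$ to $O(1/n^2)$. These works give no lower bound over all losses.

In this paper, we prove such a lower bound and match it with an explicit loss. We first treat the condition, for an arbitrary data distribution. We then treat the data distribution itself. Finally, we discuss which methods the results cover and where the proof ideas come from.

\section{Optimizing Condition with Any $n$-Sample Loss Leaves an Explicit Bias}
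Fix any probability distribution $p$ on $\R^d$. An \emph{encoder} $\pi$ is a joint law of $(c,x)$ with $x\sim p$. Conditions lie in a fixed uncountable standard Borel space, such as a Euclidean space. We consider all pairs $(s,\pi)$ with $\E\|s(x_t,t,c)\|^2<\infty$. An \emph{$n$-sample loss} has the form
\begin{equation}
\cL(s,\pi)=\E[\ell(s,c,x^1,\dots,x^n,\omega)],
\end{equation}
where $x^1,\dots,x^n$ are i.i.d.\ from $p(\cdot|c)$ given $c$, and $\omega$ is independent randomness with a fixed law. We only require that the expectation converges absolutely for every pair. The function $\ell$ may depend on $p$ and on the whole network, including its derivatives. Define
\begin{equation}
\operatorname{bias}(\cL)=\osc_{s,\pi}\,(\cL-\ESM),\qquad B_n(p)=\inf_{\cL}\operatorname{bias}(\cL),
\end{equation}
where $\osc=\sup-\inf$ and the infimum is over $n$-sample losses. Zero bias means that $\cL$ equals $\ESM$ up to a constant, which is the equivalence studied in \cite{vincent,xu}.

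For $T\ge0$, let
\begin{equation}
\Delta(T)=\E\Big[\tfrac12\|\nabla_{x_t}\log q(x_t|x)-\nabla_{x_t}\log q(x_t)\|^2\;\one\{q(x_t|x)>Tq(x_t)\}\Big].
\end{equation}
The gap $C_3-C_2$ is half the expected conditional variance of $\nabla_{x_t}\log q(x_t|x)$ given $(x_t,t,c)$. It is largest when $c$ is constant and zero when $c$ determines $x$. So Theorem~\ref{thm:xu} gives $\operatorname{bias}(\DSM)=\Delta(0)\le\Lambda d/2$. Our main result says how much of this bias is unavoidable.

\begin{theorem}\label{thm:main}
For every dimension $d$, data distribution $p$, noise schedule and $n\ge1$,
\begin{equation}
\big|B_n(p)-\Delta(n^2)\big|\le3\Lambda d^{3/4}(4+\log d).
\end{equation}
\end{theorem}

The upper bound is achieved by subtracting from $\DSM$ a correction, given in \eqref{eq:h}, that does not involve the network. The lower bound has a dimension-free form, which also shows that the bias keeps its direction.

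\begin{theorem}\label{thm:two}
Let $\cL$ be any $n$-sample loss, let $s$ be any network that ignores $c$, and let $0<\eta\le1/8$. There are encoders $\pi_0,\pi_1$ under which $(x^1,\dots,x^n)$ has exactly the same law, such that $\cL(s,\pi_1)\le\cL(s,\pi_0)$ and yet
\begin{equation}\label{eq:two}
\ESM(s,\pi_1)-\ESM(s,\pi_0)=C_2(\pi_1)-C_2(\pi_0)\ge\Delta(8n^2/\eta^2)-16\eta\,\Delta(0).
\end{equation}
\end{theorem}

The mean of $\log(q(x_t|x)/q(x_t))$ is the mutual information $I(x;x_t)$. When this logarithm concentrates, the critical number of samples is therefore about $e^{I(x;x_t)/2}$.

\begin{corollary}\label{cor}
Fix one noise level. Let $x$ have i.i.d.\ coordinates with a fixed law, each having mutual information $I_1\in(0,\infty)$ with its noisy version. As $d\to\infty$, the ratio $B_n(p)/\operatorname{bias}(\DSM)$ tends to $1$ if $\limsup d^{-1}\log n<I_1/2$, and to $0$ if $\liminf d^{-1}\log n>I_1/2$.
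\end{corollary}

\section{Optimizing Data Distribution Has a Cutoff at Half the Channel Capacity}
Now fix a noise level $\sigma$ and a pre-trained network, and let $p$ range over all distributions on the ball $\{\|x\|\le R\}$. We assume $\E\|s(x_t)\|^2<\infty$ for each such $p$. An $n$-sample loss is an absolutely convergent expectation $\cL(p)=\E[\ell(x^1,\dots,x^n,\omega)]$, with $x^i$ i.i.d.\ from $p$ and $\ell$ not depending on $p$. Let $B_n^R=\inf_\cL\osc_p(\cL-\ESM)$, and put
\begin{equation}
P=\frac{R^2}{d\sigma^2},\qquad\beta=\frac P{1+P},\qquad\mathsf C=\frac d2\log(1+P),\qquad\mathsf V=d\beta\Big(1-\frac\beta2\Big).
\end{equation}
Here $\mathsf C$ and $\mathsf V$ are the capacity and dispersion of $d$ uses of the Gaussian channel \cite{ppv}. Write $Q$ for the standard normal upper tail.

\begin{theorem}\label{thm:ball}
For all $n,d,R,\sigma$, with absolute implied constants,
\begin{equation}
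B_n^R=\frac{\beta d}{2\sigma^2}\,Q\Big(\frac{2\log n-\mathsf C}{\sqrt{\mathsf V}}\Big)+O\Big(\frac{d^{3/4}}{\sigma^2}\Big),
\end{equation}
while the bias of $\DSM$ is $\beta d/(2\sigma^2)+O(\sqrt d/\sigma^2)$.
\end{theorem}

For fixed $P$ and large $d$, no loss removes a constant fraction of the bias until $n=(1+P)^{d/4}e^{O(\sqrt d)}$. The next result describes what remains when $n$ is very large.

\begin{theorem}\label{thm:tail}
Fix $\rho=R/\sigma>0$. As $n\to\infty$, uniformly in $d\ge1$,
\begin{equation}
\sigma^2B_n^R=\exp\Big(-\frac{\log^2(n/\log n)}{2\rho^2}+O_\rho(\log n)\Big).
\end{equation}
Since $B_n^R$ is nonincreasing in $n$, it is positive for every $n$.
\end{theorem}

\section{Discussion: Methods That are Covered and Ideas That are Borrowed}
\textbf{Learned Conditions}: Xu \cite{xu} lists auto-regressive generation \cite{mar} and image compression \cite{perco} among the affected methods. Theorems~\ref{thm:main} and~\ref{thm:two} limit every repair that changes the loss or draws more samples per condition. They are worst-case statements over encoders, and a restricted architecture may allow less bias. They do not say that the bias harms sample quality.

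\textbf{Learned Distributions}: Theorems~\ref{thm:ball} and~\ref{thm:tail} address the setting that Xu associates with text-to-3D generation \cite{dream} and inverse problems \cite{red}. Methods that fit an auxiliary score network, such as \cite{sid}, are $n$-sample losses only if the samples used in that fit are counted. Losses that read the density of the encoder or generator are outside our model.

\textbf{Limits of the Upper Bounds}: Our corrections control the bias in the value of the loss. Their variance can be very large, and the one in Theorem~\ref{thm:main} uses the density $q(x_t)$. They serve to show that the lower bounds are sharp. Theorem~\ref{thm:main} identifies the leading term only when $\Delta(n^2)$ dominates its error term.

\textbf{Related Techniques}: Polynomial approximation and moment matching are standard in functional estimation \cite{paninski,jiao,wu}. Ahdritz et al.\ \cite{ahdritz} use polynomials to estimate conditional entropy from several labels per input. Goldfeld et al.\ \cite{goldfeld} use channel codes to prove exponential sample complexity for smoothed entropy; that bound concerns estimation risk, whereas ours allows unlimited variance. The weights in Lemma~\ref{lem:dual} adapt the dual polynomial for OR \cite{spalek,bt}, which also underlies the square-root lower bound for discrete entropy in \cite{bkt}. Lemma~\ref{lem:pair} uses Shannon's threshold decoder \cite{shannon}. The sharp dimension dependence of the posterior covariance is studied in \cite[Proposition 5.1]{reg}, and we claim no novelty for Lemma~\ref{lem:reg}(a).

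\appendix
\section{Proof of Main Results}
We work at unit noise level and rescale afterwards. Let $X\sim\nu$ and $Z\sim\mathcal N(0,I)$ be independent, let $Y=X+Z$, and let $\phi$ be the density of $Z$. The density of $Y$ is $q_\nu=\nu*\phi$. The posterior mean of $X$ is $a_\nu(y)=y+\nabla\log q_\nu(y)$, and the posterior covariance is $\Sigma=\nabla a_\nu(Y)$. Both exist without moment assumptions on $\nu$. Define
\begin{gather*}
U=X-a_\nu(Y)=\E[Z|Y]-Z,\qquad\iota_\nu(x,y)=\log\frac{\phi(y-x)}{q_\nu(y)},\\
M(\nu)=\E\|U\|^2\le d,\qquad\Psi_\nu(\gamma)=\E[\|U\|^2;\,\iota_\nu(X,Y)>\gamma].
\end{gather*}
For an event $A$, put $M_A(\nu)=\inf_f\E[\|X-f(Y)\|^2;A]$. For the sure event this is $M(\nu)$. If $\nu^\sigma$ denotes the image of $\nu$ under $x\mapsto x/\sigma$, then
\begin{equation}\label{eq:scale}
C_3-C_2=\E_{t,c}\Big[\frac{M(p(\cdot|c)^{\sigma_t})}{2\sigma_t^2}\Big],\qquad
\Delta(T)=\E_t\Big[\frac{\Psi_{p^{\sigma_t}}(\log T)}{2\sigma_t^2}\Big].
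\end{equation}

\subsection{Regularity of the Denoising Error}
\begin{lemma}\label{lem:reg}
For every $\nu$:
\begin{enumerate}
\item[(a)] $(\E\|U\|^4)^{1/2}\le7d$ and $\E\tr(\Sigma^2)\le5d^{3/2}$.
\item[(b)] $\Psi_\nu$ is Lipschitz with constant $3d^{3/4}$.
\item[(c)] $M(\nu)\le M_A(\nu)+M_{A^c}(\nu)+3d^{3/4}$ for every event $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $X$, regard $U$ and $\iota=\iota_\nu(X,X+Z)$ as smooth functions of $Z$. Then $\nabla U=-\Sigma$ and $\nabla\iota=U$. Since $U=\E[Z|Y]-Z$ and $\tr\Sigma\le\E[\|Z\|^2|Y]$, both $U$ and $\Sigma$ have all moments. This justifies the Gaussian integrations by parts below.

(a) The triangle and Jensen inequalities give $(\E\|U\|^4)^{1/2}\le4(\E\|Z\|^4)^{1/2}\le4\sqrt3\,d\le7d$. Using $Z=\E[Z|Y]-U$ and $\E[U|Y]=0$,
\[
\E[(\|Z\|^2-d)\|U\|^2]=\E[Z\cdot\nabla\|U\|^2]=-2\E[Z^\top\Sigma U]=2\E\tr(\Sigma^2).
\]
By Cauchy--Schwarz, the left side is at most $\sqrt{2d}\cdot7d\le10d^{3/2}$.

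(b) Let $D=Z\cdot U-\dv U$. The second-order Stein identity \cite{bz} states that
\[
\E(Z\cdot f(Z)-\dv f(Z))^2=\E\|f(Z)\|^2+\E\tr((\nabla f(Z))^2)
\]
for smooth $f:\R^d\to\R^d$ with $f(Z)$ and $\nabla f(Z)$ square integrable. Hence $\E D^2\le d+5d^{3/2}\le9d^{3/2}$. Given $\gamma<\gamma'$ and $\epsilon>0$, choose a smooth nondecreasing $\psi$ with bounded derivative, with $\psi'\ge1$ on $[\gamma,\gamma']$, and with $0\le\psi\le\gamma'-\gamma+\epsilon$. Integrating $\dv(\psi(\iota)U)$ by parts gives
\[
0\le\Psi_\nu(\gamma)-\Psi_\nu(\gamma')\le\E[\psi'(\iota)\|U\|^2]=\E[\psi(\iota)D]\le3d^{3/4}(\gamma'-\gamma+\epsilon).
\]

(c) Let $\alpha=\PP(A|Y)$. Given $Y$, let $\Sigma_A,\Sigma_{A^c}$ be the covariances of $X$ conditioned on $A$ and on $A^c$, and let $v$ be the difference of the two conditional means. Then
\[
\Sigma=\alpha\Sigma_A+(1-\alpha)\Sigma_{A^c}+\alpha(1-\alpha)vv^\top.
\]
The last term has rank at most one and is dominated by $\Sigma$. Its trace is therefore at most $\|\Sigma\|_{\rm op}\le\tr(\Sigma^2)^{1/2}$. Take traces and expectations, and apply (a).
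\end{proof}

\subsection{The Corrected Loss}
Fix a positive probability density $g$ and $T>0$. Let $r(v)=1-\sum_{j=1}^{n-1}\lambda_jv^j$ be a polynomial with $0\le r\le1$ on $[0,1]$. Put
\[
v(x,y)=\frac{\phi(y-x)}{Tg(y)}\one\{\phi(y-x)\le Tg(y)\},\qquad v_\nu(y)=\int v(x,y)\,\nu(dx)\in[0,1],
\]
and let $A=\{\phi(Z)\le Tg(Y)\}$. The correction is
\begin{equation}\label{eq:h}
h(x^1,\dots,x^n)=\frac T2\|x^1-x^2\|^2\sum_{j=1}^{n-1}\lambda_j\int g(y)\prod_{i=1}^{j+1}v(x^i,y)\,dy,
\end{equation}
with $h=0$ if $n=1$. Write $\E_\nu h$ for its mean under $\nu^{\otimes n}$. Our main choice of $r$ is the Fej\'er polynomial $r_n$, defined by $r_n(\sin^2\vartheta)=\sin^2(n\vartheta)/(n^2\sin^2\vartheta)$. It has degree $n-1$ and $r_n(0)=1$. On $[0,1]$ it satisfies $0\le r_n\le1$ and $vr_n(v)\le n^{-2}$.

\begin{lemma}\label{lem:up}
Let $f$ be measurable and $F=\|X-f(Y)\|^2$. For every $\nu$ we have $\E_\nu|h|\le d\sum_j|\lambda_j|$ and
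\begin{equation}\label{eq:up1}
0\le M_A(\nu)-\E_\nu h\le\E_\nu[F\,r(v_\nu(Y));A].
\end{equation}
If $r=r_n$ and $T=n^2/d$, then
\begin{equation}\label{eq:up2}
0\le M(\nu)-\E_\nu h\le\E_\nu[F;A^c]+(\E_\nu F^2/d)^{1/2}+3d^{3/4}.
\end{equation}
\end{lemma}
\begin{proof}
The law of $(X,Y)$ restricted to $A$ is $Tg(y)v(x,y)\nu(dx)dy$. Thus $M_A(\nu)=\int TgV$, where
\[
V(y)=\min_{a\in\R^d}\int\|x-a\|^2v(x,y)\nu(dx)=\frac{\iint\|x-x'\|^2v(x,y)v(x',y)\nu(dx)\nu(dx')}{2v_\nu(y)},
\]
and $V=0$ where $v_\nu=0$. The term multiplying $\lambda_j$ in \eqref{eq:h} is nonnegative and has mean $\int TgVv_\nu^j\le d$. This proves the bound on $\E_\nu|h|$ and shows that
\[
M_A(\nu)-\E_\nu h=\int TgV\,r(v_\nu).
\]
Taking $a=f(y)$ in the minimum gives \eqref{eq:up1}.

For $r=r_n$ and $T=n^2/d$, we have $\E_\nu[r(v_\nu(Y))^2;A]\le\int Tg\,v_\nu r(v_\nu)\le1/d$. So the right side of \eqref{eq:up1} is at most $(\E_\nu F^2/d)^{1/2}$. Now \eqref{eq:up2} follows from $M_A\le M$, Lemma~\ref{lem:reg}(c) and $M_{A^c}\le\E_\nu[F;A^c]$.
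\end{proof}

\subsection{Two Inputs That $n$ Samples Cannot Distinguish}
\begin{lemma}\label{lem:dual}
Let $0<\eta\le1/8$, $u_0=0$ and $u_1=\eta/(4n^2)$. There are finitely supported probability measures $\mu_0,\mu_1$ on $[0,1]$, with equal moments up to order $n$, such that
\[
\mu_b(\{u_b\})\ge1-4\eta,\qquad\int ue^{2nu}\mu_b(du)\le\eta/n\qquad(b=0,1).
\]
\end{lemma}
\begin{proof}
For $0\le j\le n$, let $L_j=\prod_{0\le i\le n,\,i\ne j}(\eta-i^2)/(j^2-i^2)$. By Lagrange interpolation, the signed measure $\delta_\eta-\sum_jL_j\delta_{j^2}$ annihilates polynomials of degree at most $n$. We have $L_0>0$. For $j\ge1$, the numerator of $L_j$ has absolute value at most $\eta(n!)^2/j^2$, and the denominator has absolute value $(n-j)!(n+j)!/2$. Hence
\[
|L_j|\le\frac{2\eta}{j^2}\prod_{i=1}^j\Big(1-\frac j{n+i}\Big)\le\frac{2\eta}{j^2}e^{-j^2/(2n)},\qquad\sum_{j\ge1}|L_j|\le4\eta.
\]
The positive and negative parts of the signed measure have the same mass, which is at least $1$. Normalize them and divide all locations by $4n^2$, obtaining $\mu_1$ and $\mu_0$ respectively. Apart from $u_b$, the measure $\mu_b$ charges only the points $j^2/(4n^2)$ with $j\ge1$, each with mass at most $|L_j|$. This gives the first bound, and also
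\[
\int ue^{2nu}\mu_b(du)\le\frac{\eta}{4n^2}e^{\eta/(2n)}+\sum_{j=1}^n\frac{j^2}{4n^2}\cdot\frac{2\eta}{j^2}\le\frac\eta n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
For every $p$, $n$ and $0<\eta\le1/8$, there are random probability measures $\nu_0,\nu_1$ on the support of $p$ with $\E\nu_0=\E\nu_1=p$ and $\E\nu_0^{\otimes n}=\E\nu_1^{\otimes n}$, such that for every $\sigma>0$,
\[
\E M(\nu_0^\sigma)-\E M(\nu_1^\sigma)\ge\Psi_{p^\sigma}\big(\log(8n^2/\eta^2)\big)-16\eta M(p^\sigma).
\]
\end{lemma}
\begin{proof}
The construction commutes with rescaling, so it suffices to prove the inequality for $\sigma=1$.

\emph{Construction.} Fix $b$. For each positive atom $u$ of $\mu_b$, take an independent Poisson count $N_u$ with mean $\mu_b(\{u\})/u$. With independent locations $\xi_{u,i}\sim p$, let
\begin{equation}\label{eq:w}
w=\mu_b(\{0\})\,p+\sum_{u>0}\sum_{i=1}^{N_u}u\,\delta_{\xi_{u,i}},\qquad S=w(\R^d).
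\end{equation}
Then $\E S=1$. For bounded $f$, the $k$th cumulant of $\int f\,dw$ is $\int f^kdp\int u^{k-1}d\mu_b$. So $\E(\int f\,dw)^n$ does not depend on $b$. By polarization, neither does the measure $\E w^{\otimes n}$, nor its mass $\E S^n$.

Tilt the probability by $S^n/\E S^n$ and write $\Et$ for the tilted expectation. Let $\nu_b$ be $w/S$ under the tilted law. Then $\Et\nu_b^{\otimes n}=\E w^{\otimes n}/\E S^n$ does not depend on $b$. The tilt involves only the counts, so the locations remain i.i.d.\ from $p$ and independent of the counts. In particular $\Et\nu_b=p$.

\emph{Effect of the tilt.} Using $S\le e^{S-1}$, and $e^z-1-z\le z^2e^z/2$ for $z\ge0$,
\[
\log\E S^{2n}\le\sum_{u>0}\frac{\mu_b(\{u\})}u(e^{2nu}-1-2nu)\le2n^2\int ue^{2nu}d\mu_b\le2n\eta.
\]
Since $\E S^n\ge1$, Jensen's inequality gives $\Et S\le(\E S^{2n}/\E S^n)^{1/n}\le e^{2\eta}$.

Let $S_*$ be the mass in \eqref{eq:w} that comes from $u_b$. It is $\mu_0(\{0\})$ for $b=0$ and $u_1N_{u_1}$ for $b=1$. Before tilting, $S_*$ is independent of $S-S_*$. Thus $\E[S^{n-1}|S_*]$ is nondecreasing in $S_*$, and so is nonnegatively correlated with it. Therefore
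\begin{equation}\label{eq:frac}
\Et\frac{S_*}S=\frac{\E[S_*S^{n-1}]}{\E S^n}\ge\E S_*\,\frac{\E S^{n-1}}{\E S^n}\ge(1-4\eta)\,\Et\frac1S\ge(1-4\eta)e^{-2\eta}\ge1-6\eta.
\end{equation}

\emph{The error of $\nu_0$.} As measures, $\nu_0\ge(S_*/S)p$. The variational formula for $M$ and \eqref{eq:frac} give
\begin{equation}\label{eq:nu0}
\Et M(\nu_0)\ge(1-6\eta)M(p).
\end{equation}

\emph{The error of $\nu_1$.} Call the $N=N_{u_1}$ terms with $u=u_1$ in \eqref{eq:w} \emph{codewords}. We have $\Et N\le\Et S/u_1\le8n^2/\eta$. Set $\gamma=\log(8n^2/\eta^2)$, so that $e^{-\gamma}\Et N\le\eta$.

Draw $X\sim\nu_1$ by selecting a term of \eqref{eq:w} with probability proportional to its mass and sampling from that term. Let $\mathcal G$ be the $\sigma$-field generated by the counts and the selected index. Let $H\in\mathcal G$ be the event that a codeword is selected. By \eqref{eq:frac}, it has probability at least $1-6\eta$. Call the unselected codewords \emph{rivals}. Given $\mathcal G$, the point $X$ and the locations of the rivals are i.i.d.\ from $p$. In particular $(X,Y)$ is independent of $\mathcal G$.

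In the rest of the proof, $a,\iota,U,\Sigma$ are those of the prior $p$. Say that a codeword at $\xi$ \emph{passes} if $\iota(\xi,Y)>\gamma$. Let $f(Y)$ be the location of the first passing codeword, or $a(Y)$ if none passes. Checking the three cases (the selected codeword, a rival, or none) gives
\[
\|X-f(Y)\|^2\le\|U\|^2\big(1-\one_H\one\{\iota(X,Y)>\gamma\}\big)+\sum_{\text{passing rivals }\xi}\big(2\|U\|^2+2\|\xi-a(Y)\|^2\big).
\]
We have $\one\{\iota>\gamma\}\le e^{\iota-\gamma}$, and $e^{\iota(\xi,Y)}p(d\xi)$ is the posterior given $Y$. So, given $(\mathcal G,X,Y)$, each rival contributes at most $2e^{-\gamma}(\|U\|^2+\tr\Sigma)$ in expectation. Given the counts and locations, $f$ is a function of $Y$ alone, so its error bounds $M(\nu_1)$. Hence
\[
\Et M(\nu_1)\le M(p)-(1-6\eta)\Psi_p(\gamma)+4\eta M(p)\le(1+10\eta)M(p)-\Psi_p(\gamma).
\]
Subtracting this from \eqref{eq:nu0} proves the lemma.
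\end{proof}

\subsection{Optimizing the Condition}
\textbf{Theorem \ref{thm:two}.} \textit{For every $n$-sample loss and every $s$ ignoring $c$, there are encoders with the same law of $(x^1,\dots,x^n)$ that satisfy $\cL(s,\pi_1)\le\cL(s,\pi_0)$ and \eqref{eq:two}.}
\begin{proof}
Identify the space of conditions with $[0,1)$. Realize the random measure $\nu_b$ of Lemma~\ref{lem:pair} as a measurable function $\nu_b[c]$ of a uniform $c$. For $\alpha\in[0,1)$, let $\pi_b^\alpha$ be the encoder with $c$ uniform and $p(\cdot|c)=\nu_b[c+\alpha\bmod1]$. Its data marginal is $p$, and the law of $(x^1,\dots,x^n)$ depends on neither $b$ nor $\alpha$. By \eqref{eq:scale} and Lemma~\ref{lem:pair}, the inequality in \eqref{eq:two} holds for $\pi_0^{\alpha_0},\pi_1^{\alpha_1}$, whatever the shifts. Since $s$ ignores $c$, $\DSM$ is the same for all encoders. Theorem~\ref{thm:xu} then gives the equality in \eqref{eq:two}.

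It remains to choose the shifts. First, $\E|\ell|$ is bounded over $\alpha$. Otherwise, choose $\alpha_j$ with $\E|\ell|\ge2^{jn}$ under $\pi_b^{\alpha_j}$. The encoder with $p(\cdot|c)=\sum_{j\ge1}2^{-j}\nu_b[c+\alpha_j\bmod1]$ would have $\E|\ell|\ge\sum_j2^{-jn}2^{jn}=\infty$, which is excluded.

If $\alpha$ is uniform, then $c$ is independent of $(x^1,\dots,x^n)$, and their joint law does not depend on $b$. By Fubini's theorem,
\[
\int_0^1\cL(s,\pi_0^\alpha)\,d\alpha=\int_0^1\cL(s,\pi_1^\alpha)\,d\alpha.
\]
Choose a shift of $\pi_0$ with loss at least this mean, and a shift of $\pi_1$ with loss at most this mean.
\end{proof}

\noindent\textbf{Theorem \ref{thm:main}.} \textit{$|B_n(p)-\Delta(n^2)|\le3\Lambda d^{3/4}(4+\log d)$.}
\begin{proof}
By Lemma~\ref{lem:reg}(b) and \eqref{eq:scale}, $\Delta(T)$ is Lipschitz in $\log T$ with constant $\frac32\Lambda d^{3/4}$. Apply Theorem~\ref{thm:two} with $s=0$ and $\eta=1/(8d)$. Every $n$-sample loss then has bias at least
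\[
\Delta(512d^2n^2)-\Lambda\ge\Delta(n^2)-\tfrac32\Lambda d^{3/4}\log(512d^2)-\Lambda\ge\Delta(n^2)-3\Lambda d^{3/4}(4+\log d).
\]

For the upper bound, let $h_t$ be \eqref{eq:h} with $r=r_n$, $T=n^2/d$ and $g=q_{p^{\sigma_t}}$. Define
\[
\cL=\DSM-\E\Big[\frac{h_t(x^1/\sigma_t,\dots,x^n/\sigma_t)}{2\sigma_t^2}\Big].
\]
By the first bound in Lemma~\ref{lem:up}, this is an $n$-sample loss. Apply \eqref{eq:up2} with $\nu=p(\cdot|c)^{\sigma_t}$ and $f=a_{p^{\sigma_t}}$, and average over $c$. The first term on the right averages to $\Psi_{p^{\sigma_t}}(\log T)$. The second averages to at most $7\sqrt d$, by Jensen's inequality and Lemma~\ref{lem:reg}(a). So Theorem~\ref{thm:xu} and \eqref{eq:scale} give, for all $(s,\pi)$,
\[
0\le\cL-\ESM\le\Delta(n^2/d)+5\Lambda d^{3/4}\le\Delta(n^2)+\Lambda d^{3/4}(5+\tfrac32\log d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\Delta(0)$ is a positive constant times $d$, and $\iota/d\to I_1$ in probability by the law of large numbers. In the first case $\PP(\iota\le2\log n)\to0$, and in the second $\PP(\iota>2\log n)\to0$. Cauchy--Schwarz and Lemma~\ref{lem:reg}(a) give $\Delta(n^2)=\Delta(0)-o(d)$ and $\Delta(n^2)=o(d)$ respectively. Now apply Theorem~\ref{thm:main}.
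\end{proof}

\subsection{Optimizing the Data Distribution}
Rescale so that $\sigma=1$. For any loss, $\E_\omega|\ell|$ is bounded over $n$-tuples in the ball. Otherwise, take tuples where it exceeds $(n2^j)^n$ and mix their empirical measures with weights $2^{-j}$, which gives $\E|\ell|=\infty$. Since $\DSM$ is itself a one-sample loss and $\DSM-\ESM=M/2$,
\begin{equation}\label{eq:red}
2B_n^R=\inf_{h}\osc_\nu\,\big(M(\nu)-\E_\nu h\big),
\end{equation}
where $h$ ranges over bounded measurable functions of $n$ points and $\nu$ over distributions on the ball.

\medskip
\noindent\textbf{Theorem \ref{thm:ball}.} \textit{Let $m=\beta d$ and $G(\gamma)=Q((\gamma-\mathsf C)/\sqrt{\mathsf V})$. Then $2B_n^R=mG(2\log n)+O(d^{3/4})$ and $\osc_\nu M(\nu)=m+O(\sqrt d)$.}
\begin{proof}
Note that $m=(1-\beta)R^2$. Fix $x$ with $\|x\|^2=(1-\theta)R^2$, where $0\le\theta\le1$. The error $W=x-\beta(x+Z)$ of the linear denoiser satisfies
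\begin{equation}\label{eq:W}
\E\|W\|^2=m-(1-\beta)m\theta,\qquad\operatorname{Var}\|W\|^2=4\beta^2(1-\beta)^2\|x\|^2+2\beta^4d\le4m.
\end{equation}
In particular $0\le M(\nu)\le m$, so we may assume $m\ge1$. Since $\mathsf V\ge m/2$, the function $mG$ is $\sqrt d$-Lipschitz.

Let $g$ be the density of $\mathcal N(0,(1+P)I)$. Then
\[
J(x):=\log\frac{\phi(Z)}{g(x+Z)}=\mathsf C-\frac{m\theta}2+(1-\beta)\,x\cdot Z-\frac\beta2(\|Z\|^2-d).
\]
If $\theta=0$, rotate $x$ to $\sqrt P(1,\dots,1)$. Then $J-\mathsf C$ is a sum of $d$ i.i.d.\ centered terms, each with variance $\beta(1-\beta/2)$ and third absolute moment $O(\beta^{3/2})$. The Berry--Esseen theorem gives $\PP(J>\gamma)=G(\gamma)+O(d^{-1/2})$.

For general $\theta$, write $x=\sqrt{1-\theta}\,x^*$ with $\|x^*\|=R$, and put $\zeta=(1-\beta)x^*\cdot Z$. Then
\[
J(x)-J(x^*)=-m\theta/2-(1-\sqrt{1-\theta})\,\zeta.
\]
This lies in $[-m\theta,0]$ unless $|\zeta|>m/2$, which has probability at most $4/m$. Combining with \eqref{eq:W}, we obtain, uniformly in $\gamma$,
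\begin{equation}\label{eq:be}
mG(\gamma)-O(\sqrt d+\theta d^{3/2})\le\E[\|W\|^2;J(x)>\gamma]\le mG(\gamma)+O(\sqrt d).
\end{equation}

\emph{Upper bound.} Apply \eqref{eq:up2} with this $g$ and $f(y)=\beta y$. By \eqref{eq:W} and \eqref{eq:be}, every $\nu$ on the ball satisfies
\[
0\le M(\nu)-\E_\nu h\le mG(2\log n-\log d)+O(d^{3/4})=mG(2\log n)+O(d^{3/4}).
\]

\emph{Lower bound.} Let $p$ be $\mathcal N(0,PI)$ conditioned on $(1-1/d)R^2\le\|x\|^2\le R^2$. This event has probability $\kappa=\PP(d-1\le\chi_d^2\le d)$. The $\chi^2_d$ density decreases on this interval and has order $d^{-1/2}$ at $d$, by Stirling's formula. So $1/\kappa=O(\sqrt d)$. Also $q_p\le g/\kappa$, which gives $\iota_p(X,Y)\ge J(X)+\log\kappa$.

Let $X\sim p$ and $W=X-\beta Y$. Then $W-U=\E[W|Y]$, which is parallel to $Y$ by orthogonal invariance. Under the unconditioned Gaussian prior, $W\sim\mathcal N(0,\beta I)$ is independent of $Y$. Therefore
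\[
\E\|W-U\|^2\le\E\big(W\cdot Y/\|Y\|\big)^2\le\beta/\kappa=O(\sqrt d).
\]
Thus $M(p)=\E\|W\|^2-\E\|W-U\|^2=m-O(\sqrt d)$. Point masses have $M=0$, so the claim about $\osc M$ follows. Cauchy--Schwarz also gives $\E\big|\|W\|^2-\|U\|^2\big|=O(d^{3/4})$. By \eqref{eq:be} with $\theta\le1/d$,
\[
\Psi_p(\gamma)\ge\E[\|W\|^2;J(X)>\gamma-\log\kappa]-O(d^{3/4})\ge mG(\gamma)-O(d^{3/4}).
\]
Take $\nu_0,\nu_1$ from Lemma~\ref{lem:pair} with $\eta=1/(8d)$. For every bounded $h$, the quantities $\E_{\nu_0}h$ and $\E_{\nu_1}h$ have the same mean. So \eqref{eq:red} yields
\[
2B_n^R\ge\E M(\nu_0)-\E M(\nu_1)\ge\Psi_p(\log(512d^2n^2))-2\ge mG(2\log n)-O(d^{3/4}).\qedhere
\]
\end{proof}

\noindent\textbf{Theorem \ref{thm:tail}.} \textit{Uniformly in $d$, $\log B_n^R=-\log^2(n/\log n)/(2R^2)+O_R(\log n)$ as $n\to\infty$.}
\begin{proof}
\emph{Upper bound.} Let $k=\lceil R^{-2}\log n\rceil$ and $N=\lfloor n/k\rfloor$. Use \eqref{eq:h} with $g=\phi$, $T=N$ and $r=r_N^k$, which has degree $k(N-1)\le n-1$. Here $A^c=\{X\cdot Z+\|X\|^2/2>\log N\}$, so Markov's inequality gives
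\[
\PP(A^c)\le\delta:=N^{-k}e^{k(k+1)R^2/2}.
\]
The minimizer defining $M_A$ can be taken with values in the ball. Hence $0\le M-M_A\le4R^2\delta$. Put $q_A=N\phi v_\nu\le q_\nu$, the density of $Y$ restricted to $A$. By \eqref{eq:up1} with $f=0$,
\[
0\le M_A(\nu)-\E_\nu h\le R^2\int q_A\,r(v_\nu).
\]
The region $\{q_A<q_\nu/2\}$ contributes at most $\int(q_\nu-q_A)\le\delta$ to this integral. Outside it,
\[
q_A\,r(v_\nu)\le q_A(N^2v_\nu)^{-k}\le2^{k-1}N^{-k}\phi\,(q_\nu/\phi)^{1-k}.
\]
By Jensen's inequality,
\[
\int\phi\,(q_\nu/\phi)^{1-k}\le\int\E\big[e^{(1-k)(x\cdot Z-\|x\|^2/2)}\big]\nu(dx)\le e^{k(k-1)R^2/2}.
\]
Altogether $2B_n^R\le R^2(5+2^k)\delta$. Finally,
\[
\log\delta=-\frac{\log^2N}{2R^2}+\frac{R^2}2\Big(k-\frac{\log N}{R^2}\Big)^2+\frac{kR^2}2,
\]
and $\log N=\log(n/\log n)+O_R(1)$. This gives the upper bound.

\emph{Lower bound.} Let $\nu_\vartheta$ put masses $(1\pm\cos\vartheta)/2$ on two antipodal points of norm $R$. For any $h$, the mean $\E_{\nu_\vartheta}h$ is a trigonometric polynomial in $\vartheta$ of degree at most $n$. Let $\zeta\sim\mathcal N(0,1)$ and $\tau=\tanh(R\zeta/2)$. Integrating the two-point posterior variance and expanding the Poisson kernel gives
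\[
M(\nu_\vartheta)=R^2e^{-R^2/2}\,\E\frac{\sin^2\vartheta}{\cosh R\zeta+\cos\vartheta\sinh R\zeta}
=R^2e^{-R^2/2}\,\E\Big[\sin^2\vartheta\sum_{l\in\mathbb Z}(-\tau)^{|l|}e^{il\vartheta}\Big].
\]
Let $j$ be the even element of $\{n+1,n+2\}$. The Poisson kernel is nonnegative with mean one, so Fubini's theorem applies. The $j$th Fourier coefficient of $M(\nu_\vartheta)-\E_{\nu_\vartheta}h$ is therefore
\[
-\tfrac14R^2e^{-R^2/2}\,\E[\tau^{j-2}(1-\tau^2)^2].
\]
Its absolute value is a lower bound for the oscillation in \eqref{eq:red}, and the integrand is nonnegative. Consider the event $n/\log n\le e^{R\zeta}\le2n/\log n$. On it, $1-\tau=2/(1+e^{R\zeta})$ has order $(\log n)/n$, so the integrand is at least $n^{-O(1)}$. The event has probability $\exp(-\log^2(n/\log n)/(2R^2)+O_R(\log n))$, which completes the proof.
\end{proof}

\end{document}
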